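\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfl}{\boldsymbol{l}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\bfG}{\boldsymbol{G}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfphi}{\boldsymbol{\phi}}
\newcommand{\bfPhi}{\boldsymbol{\Phi}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\ch}{\mathrm{ch}}

\begin{document}

\title{A Telescoping Proof of Exact MAP Inference\\ on Discrete Models with Global Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single global factor can put a graphical model out of reach of the junction tree algorithm. Bauer and Nakajima showed that exact MAP inference remains efficient if the objective depends monotonically on a score, and arbitrarily on a statistic with few states, where both are sums over a common clique tree of small width. Their proof, like the alternative through semirings, rests on identifying each message with the solution of a subproblem. In this paper, we prove their theorem without that step. Every assignment satisfies one local inequality per clique, and the output of the algorithm satisfies these with equality. Adding over the cliques cancels all messages except the one at the root, which proves optimality. The argument uses no external result and covers the backtracking phase. We recover both of their run-time bounds and show that the number of auxiliary states in them can be replaced by the number of values of the statistic, which does not depend on the tree.
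\end{abstract}

\begin{IEEEkeywords}
exact MAP inference, clique trees, global factors, dynamic programming, telescoping sums.
\end{IEEEkeywords}

\section{Introduction}
Maximum a posteriori (MAP) inference in a Markov random field asks for the assignment that maximises a sum of local scores. The junction tree algorithm does this efficiently when the treewidth is small \cite{KF}. Objectives in structured prediction, however, often involve a quantity such as the number of false positives, which depends on all variables. A nonlinear function of this quantity generally makes the graph complete.

Building on \cite{BNM17}, Bauer and Nakajima \cite{BN} treated objectives $H(F(\bfy),\bfG(\bfy))$ in which the score $F$ and the statistic $\bfG$ are sums over one clique tree and $H$ is non-decreasing in $F$. Their main result \cite[Theorem 1]{BN} says that message passing with auxiliary variables is exact and takes time $O(M N^{\tau+1} R^{\nu-1})$. Here $M$ counts the variables, $N$ the labels and $R$ the auxiliary states, while $\tau$ and $\nu$ are the width and the maximal degree of the tree. Cloning nodes lowers the last factor to $R^2$ \cite[Corollary 1]{BN}.

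In this paper, we give a simpler proof for the same algorithm. The usual approach first establishes what each message means, namely an optimum over the variables of a subtree. We need only the fact that a maximum bounds each of its arguments and equals one of them. One telescoping sum turns the first half of this fact into an upper bound on the objective, and the second half into a proof that the output attains the bound. Cancelling messages in a sum is a classical device \cite{WJW}, related to linear programming duality for dynamic programs \cite{MRC}. Our contribution is to observe that, applied to the pair (score, statistic), it gives the entire correctness proof.

Section \ref{sec:setting} fixes the problem. Section \ref{sec:inference} describes the idea, recalls the algorithm and states the results. Section \ref{sec:related} compares the argument with earlier ones, and Section \ref{sec:conclusion} concludes. The complete proof of the main theorem is Appendix \ref{app:thm}.

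\section{Problem Setting}
\label{sec:setting}
Let $\bfy=(y_1,\dots,y_M)$, where each $y_m$ ranges over a non-empty set of at most $N$ labels, and let $\mcY$ be the set of all assignments. We write $\bfy_C$ for the restriction of $\bfy$ to $C\subseteq\{1,\dots,M\}$.

\begin{definition}[Clique tree]
A \emph{clique tree} of width at most $\tau$ is a tree whose nodes $i=1,\dots,K$ carry sets $C_i\subseteq\{1,\dots,M\}$ with $|C_i|\leqslant\tau+1$, such that for every $m$ the nodes with $m\in C_i$ form a non-empty connected set (the \emph{running intersection property}).
\end{definition}

\begin{problem}[\cite{BN}]
\label{prob}
Given a clique tree and potentials $f_i$, $\bfg_i$ with values in $\mathbb{R}$ and $\mathbb{R}^P$, put
\begin{equation*}
F(\bfy)=\sum_{i=1}^K f_i(\bfy_{C_i}),\qquad \bfG(\bfy)=\sum_{i=1}^K \bfg_i(\bfy_{C_i}).
\end{equation*}
Given also $H\colon\mathbb{R}\times\mathbb{R}^P\to\mathbb{R}\cup\{-\infty\}$, non-decreasing in its first argument, find $\bfy\in\mcY$ maximising $H(F(\bfy),\bfG(\bfy))$.
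\end{problem}

The existence of such a representation of $F$ and $\bfG$ is called joint $\tau$-decomposability in \cite{BN}. As in that paper, the tree is part of the input and has $K\leqslant M$ nodes, and $\tau$ and $P$ are constants. Evaluating a potential or $H$, an arithmetic operation and an access to a table cell each cost one unit of time.

We treat score and statistic as one vector, writing $\bfphi_i=(f_i,\bfg_i)$ and $\bfPhi=(F,\bfG)$. For a vector $(a,\bfl)\in\mathbb{R}\times\mathbb{R}^P$ we call $a$ its \emph{score} and $\bfl$ its \emph{state}.

\begin{definition}[Dominance]
We write $\bfu\preceq\bfv$, and say that $\bfv$ \emph{dominates} $\bfu$, if $\bfv-\bfu=(a,\boldsymbol{0})$ for some $a\geqslant0$.
\end{definition}

Such inequalities can be rearranged and added like ordinary ones. The assumption on $H$ says precisely that $\bfu\preceq\bfv$ implies $H(\bfu)\leqslant H(\bfv)$.

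\section{Exact Inference for Problem \ref{prob}}
\label{sec:inference}

\subsection{Core Idea for a Chain}
On a chain, the algorithm repeatedly adds a value of the next potential to a stored vector, and discards the sum only in favour of a vector that dominates it. Following any fixed assignment $\bfy$ through this process, we meet stored vectors $\bfv_1,\dots,\bfv_K$ with
\begin{equation*}
\bfphi_i(\bfy_{C_i})\preceq\bfv_i-\bfv_{i-1},\qquad \bfv_0=\boldsymbol{0}.
\end{equation*}
Summation gives $\bfPhi(\bfy)\preceq\bfv_K$. Backtracking follows only sums that were kept. Along its path every inequality is an equality, so the vector from which it starts is attained. On a tree, $\bfv_{i-1}$ is replaced by a sum over the children of $i$, and nothing else changes.

\subsection{Message Passing on Clique Trees}
Choose a root $r$ and let $\ch(i)$ be the set of children of $i$. The sepset $S_i$ is the intersection of $C_i$ with the clique of its parent, and $S_r=\emptyset$. The messages of \cite{BN} are
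\begin{equation}
\label{eq:mu}
\mu_i^{\bfl}(\bfy_{S_i})=\max\Big[f_i(\bfy_{C_i})+\sum_{k\in\ch(i)}\mu_k^{\bfl_k}(\bfy_{S_k})\Big],
\end{equation}
where the maximum runs over $\bfy_{C_i\setminus S_i}$ and over those states $\bfl_k$ of the incoming messages for which $\bfg_i(\bfy_{C_i})+\sum_k\bfl_k=\bfl$. If there is no such choice, the state $\bfl$ is absent. The case $i=r$ is the final computation at the root in \cite{BN}. The parameter $R$ is the largest number of states occurring at one node.

Let $L_i(\bfy_{S_i})$ be the list of the vectors $(\mu_i^{\bfl}(\bfy_{S_i}),\bfl)$. It has at most $R$ entries. The root has a single list $L_r$. A \emph{candidate} for $L_i(\bfy_{S_i})$ is a vector
\begin{equation}
\label{eq:cand}
\bfphi_i(\bfy_{C_i})+\sum_{k\in\ch(i)}\bfv_k,\qquad \bfv_k\in L_k(\bfy_{S_k}),
\end{equation}
where $\bfy_{C_i}$ extends $\bfy_{S_i}$. In these terms, (\ref{eq:mu}) keeps a candidate of highest score for each state. Thus \emph{every candidate is dominated by an entry, and every entry is a candidate}. Algorithm \ref{alg} is Algorithm 1 of \cite{BN} in this notation.

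\begin{algorithm}[t]
\caption{Constrained message passing \cite{BN}}
\label{alg}
\small
\begin{algorithmic}[1]
\FOR{each node $i$, children before parents}
\STATE for each $\bfy_{S_i}$, form all candidates (\ref{eq:cand}) and keep in $L_i(\bfy_{S_i})$ one of highest score per state; store with it the values $\bfy_{C_i\setminus S_i}$ and $(\bfv_k)_{k\in\ch(i)}$ that produced it
\ENDFOR
\STATE choose $\bfv_r^*\in L_r$ maximising $H$
\FOR{each node $i$, parents before children}
\STATE set $\bfy^*_{C_i\setminus S_i}$ and $(\bfv_k^*)_{k\in\ch(i)}$ to the values stored with the entry $\bfv_i^*$ of $L_i(\bfy^*_{S_i})$
\ENDFOR
\RETURN $\bfy^*$
\end{algorithmic}
\end{algorithm}

Let $\nu$ be the largest number of neighbours of a node, and $d$ the largest number of children. The following theorem is proved in Appendix \ref{app:thm}.

\begin{theorem}[{\cite[Theorem 1]{BN}}]
\label{thm}
For every root and every way of breaking ties, the output of Algorithm \ref{alg} is optimal for Problem \ref{prob}. The running time is $O(M\cdot N^{\tau+1}\cdot R^{d})$. In particular, if $\nu\geqslant2$ and a leaf is chosen as the root, it is $O(M\cdot N^{\tau+1}\cdot R^{\nu-1})$.
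\end{theorem}

The two provisos in the last sentence are tacit in \cite{BN}, whose count covers only the messages sent along edges. For those messages our proof gives the exponent $\nu-1$ with no proviso. Once the work at the root is included, both are needed:
\begin{itemize}
\item For the cliques $\{1,2\}$, $\{2,3\}$ and $\bfG(\bfy)=\bfy$ we have $\nu=\tau=1$, yet $H$ is evaluated $N^3$ times.
\item Take a path of $2n+1$ singleton cliques with binary labels, rooted in the middle. Let $\bfG$ add the two $n$-bit numbers spelled out on either side. Then $\nu=2$ and $R<2^{n+1}$, yet the root forms $2\cdot4^n$ candidates.
\end{itemize}

The theorem also holds when $\mcY$ is a non-empty set defined by constraints on individual cliques. One forms candidates only from the permitted $\bfy_{C_i}$, and the proof is unchanged. In the rest of this section, $\mcY$ is again the set of all assignments.

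To remove the dependence on $\nu$, we use the node cloning of \cite{BN}. A node with $\delta>3$ neighbours is replaced by a path of $\delta$ copies of its clique, each joined to one of the neighbours. One copy keeps the potentials, and the others get zero potentials. The copies introduce new partial sums of the $\bfg_i$, which could conceivably have more than $R$ states. The next statement shows that the lists stay short nonetheless. It is not needed for Theorem \ref{thm}, and is proved together with its corollary in Appendix \ref{app:cor}.

\begin{proposition}
\label{prop}
Let $R_0=|\bfG(\mcY)|$. For every clique tree and every root, each list has at most $R_0$ entries, and $R_0\leqslant R$. Theorem \ref{thm} holds with $R_0$ in place of $R$.
\end{proposition}

\begin{corollary}[{cf.\ \cite[Corollary 1]{BN}}]
\label{cor}
Cloning nodes and then running Algorithm \ref{alg} with a leaf as the root solves Problem \ref{prob} in total time $O(M\cdot N^{\tau+1}\cdot R_0^2)$. This is $O(M\cdot N^{\tau+1}\cdot R^2)$, whether $R$ is measured before or after cloning.
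\end{corollary}

If all coordinates of all $\bfg_i$ are integers in $[-T,T]$, those of $\bfG$ are integers in $[-MT,MT]$, so $R_0\leqslant(2MT+1)^P$. The running time is then polynomial in $M$, $N$ and $T$. For example, when $\bfG$ consists of two counts between $0$ and $M$, such as true and false positives, we obtain the bound $O(M^5N^{\tau+1})$ used in \cite{BN} for evaluating generalisation bounds.

\section{Related Works}
\label{sec:related}
The problem, the algorithm and the bounds in terms of $R$ are due to Bauer and Nakajima \cite{BN}, who extend \cite{BNM17}. A journal version appeared as \cite{BNM23}; our comparison refers to the arXiv text. Its proof attaches to each edge three sets: the variables, the score potentials and the statistic potentials on one side. It decomposes all three at each node and interchanges nested constrained maxima with sums. This shows by induction that every message is a constrained optimum over a subtree. The result is the optimal value, and the correctness of backtracking is left to the reader.

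The shortest alternative we know is algebraic. Tables indexed by states form a semiring under pointwise maximum and max-plus convolution. This lifting appears in \cite{EFH,LHK}; see \cite{BCL} for recent work on semirings and treewidth. The junction tree theorem for commutative semirings \cite{AM} then yields the root table. That route is brief only while the cited theorem does the work. Written out, it must verify the semiring laws, prove by distributivity that eliminating a leaf or a subtree preserves the marginal, and identify the lifted marginal with the constrained maxima. Producing a maximiser takes a further step, studied in general in \cite{RCP}. Likewise, making the auxiliary variables part of the model, as for chains in \cite{BN,PD}, delegates the work to the exactness of the junction tree or Viterbi algorithm.

Appendix \ref{app:thm} needs none of these intermediate statements. It defines no subproblem or marginal and never moves a maximum past a sum. It does not even identify the auxiliary variables with partial sums of $\bfG$, because the states cancel together with the scores. The running intersection property enters once, to show that backtracking writes each variable exactly once. Any proof about the returned assignment needs this fact.

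The ingredients are not new. Messages cancel in the same way in the reparametrisation view of max-product \cite{WJW}. An upper bound from local inequalities that is tight along the traceback is the primal--dual view of dynamic programming, for which see Martin, Rardin and Campbell \cite{MRC}. Lists of undominated vectors go back at least to Nemhauser and Ullmann \cite{NU}, and are used with variable elimination and tree decompositions in \cite{RL,KRS}. We are not aware of an earlier proof of Theorem \ref{thm} that combines them as we do.

\section{Conclusion}
\label{sec:conclusion}
The exactness of constrained message passing follows from one telescoping identity, applied first to an arbitrary assignment and then to the output. The running time follows by counting candidates. The same two steps show that the root list has one entry per value of the statistic. No other list is longer, so node cloning has no hidden cost.

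\appendices

\section{Proof of Theorem \ref{thm}}
\label{app:thm}
\begin{proof}
Every node other than the root is the child of exactly one node. Hence any vectors $\bfv_1,\dots,\bfv_K$ satisfy
\begin{equation}
\label{eq:tel}
\sum_{i=1}^K\Big(\bfv_i-\sum_{k\in\ch(i)}\bfv_k\Big)=\bfv_r.
\end{equation}

\emph{Upper bound.} Fix $\bfy\in\mcY$. Every candidate is dominated by an entry, so we can choose $\bfv_i\in L_i(\bfy_{S_i})$, children before parents, with
\begin{equation}
\label{eq:up}
\bfphi_i(\bfy_{C_i})\preceq\bfv_i-\sum_{k\in\ch(i)}\bfv_k.
\end{equation}
Summing over $i$ gives $\bfPhi(\bfy)\preceq\bfv_r\in L_r$ by (\ref{eq:tel}). Therefore
\begin{equation*}
H(\bfPhi(\bfy))\leqslant H(\bfv_r)\leqslant H(\bfv_r^*).
\end{equation*}

\emph{Attainment.} The nodes whose cliques contain $m$ form a non-empty subtree, and $m\in C_i\setminus S_i$ holds exactly when $i$ is its top node. So backtracking writes each $y_m^*$ exactly once, before any node reads it. The values it retrieves therefore form one assignment $\bfy^*$ and entries $\bfv_i^*\in L_i(\bfy^*_{S_i})$. Each entry equals the candidate that produced it, that is,
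\begin{equation*}
\bfphi_i(\bfy^*_{C_i})=\bfv_i^*-\sum_{k\in\ch(i)}\bfv_k^*.
\end{equation*}
Summing over $i$ gives $\bfPhi(\bfy^*)=\bfv_r^*$ by (\ref{eq:tel}). By the upper bound, $\bfy^*$ is optimal.

\emph{Running time.} A node with $d_i$ children forms at most $N^{\tau+1}R^{d_i}$ candidates, each in time $O(1+d_i)$. Since $\sum_i(1+d_i)=2K-1$, the total is $O(KN^{\tau+1}R^d)$, where $K\leqslant M$. This also covers backtracking and the evaluations of $H$, of which there is at most one per candidate at the root. Finally, $d_i\leqslant\nu-1$ for every $i\neq r$, and also for $i=r$ if $r$ is a leaf and $\nu\geqslant2$.
\end{proof}

\section{Proofs of Proposition \ref{prop} and Corollary \ref{cor}}
\label{app:cor}
\begin{proof}[Proof of Proposition \ref{prop}]
By the upper bound step in Appendix \ref{app:thm}, every value of $\bfG$ is a state in $L_r$. The attainment step can be started from any entry of $L_r$, so every state in $L_r$ is a value of $\bfG$. Hence $R_0=|L_r|\leqslant R$.

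Fix $\bfy$ and entries $\bfv_k$ as in (\ref{eq:up}), and let $j$ be a child of $i$. In (\ref{eq:cand}), let $\bfv_j$ run through $L_j(\bfy_{S_j})$ and keep the other terms fixed. The resulting candidates have distinct states, so $|L_j(\bfy_{S_j})|\leqslant|L_i(\bfy_{S_i})|$. Continuing to the root gives $|L_j(\bfy_{S_j})|\leqslant R_0$. This covers all lists, because every configuration of a sepset extends to some $\bfy\in\mcY$. The count in Appendix \ref{app:thm} uses $R$ only as a bound on the length of a list, so it holds with $R_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Replacing a node by a path of copies preserves the width, the running intersection property and $\bfPhi$, and hence also $R_0$. The degrees of the original tree sum to less than $2K$, so the new tree has at most $3K\leqslant3M$ nodes. Together with its zero potentials, it is built in time $O(MN^{\tau+1})$. Its degrees are at most three, so $d\leqslant2$ when the root is a leaf. Appendix \ref{app:thm}, which applies to any number of nodes, and Proposition \ref{prop} now give optimality and the stated bound.
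\end{proof}

\begin{thebibliography}{99}

\bibitem{KF}
D.~Koller and N.~Friedman, \emph{Probabilistic Graphical Models: Principles and Techniques}. MIT Press, 2009.

\bibitem{BNM17}
A.~Bauer, S.~Nakajima, and K.-R.~M\"uller, ``Efficient exact inference with loss augmented objective in structured learning,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~28, no.~11, 2017.

\bibitem{BN}
A.~Bauer and S.~Nakajima, ``Polynomial-time exact MAP inference on discrete models with global dependencies,'' arXiv:1912.12090, 2019.

\bibitem{WJW}
M.~J.~Wainwright, T.~S.~Jaakkola, and A.~S.~Willsky, ``MAP estimation via agreement on (hyper)trees: Message-passing and linear programming,'' arXiv:cs/0508070, 2005.

\bibitem{MRC}
R.~K.~Martin, R.~L.~Rardin, and B.~A.~Campbell, ``Polyhedral characterization of discrete dynamic programming,'' \emph{Oper. Res.}, vol.~38, no.~1, pp.~127--138, 1990.

\bibitem{BNM23}
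A.~Bauer, S.~Nakajima, and K.-R.~M\"uller, ``Polynomial-time constrained message passing for exact MAP inference on discrete models with global dependencies,'' \emph{Mathematics}, vol.~11, no.~12, art.~2628, 2023.

\bibitem{EFH}
K.~Emoto, S.~Fischer, and Z.~Hu, ``Generate, test, and aggregate: A calculation-based framework for systematic parallel programming with MapReduce,'' in \emph{Proc. ESOP}, 2012.

\bibitem{LHK}
M.~A.~Little, X.~He, and U.~Kayas, ``Dynamic programming by polymorphic semiring algebraic shortcut fusion,'' arXiv:2107.01752, 2021.

\bibitem{BCL}
A.~Baril, M.~Couceiro, and V.~Lagerkvist, ``New perspectives on semiring applications to dynamic programming,'' arXiv:2512.03916, 2025.

\bibitem{AM}
S.~M.~Aji and R.~J.~McEliece, ``The generalized distributive law,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2, pp.~325--343, 2000.

\bibitem{RCP}
J.~Roca-Lacostena, J.~Cerquides, and M.~Pouly, ``Sufficient and necessary conditions for dynamic programming in valuation-based systems,'' arXiv:1508.03523, 2015.

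\bibitem{PD}
L.~Patel and L.~Damiano, ``Exact constrained decoding for sequence models: Controller-augmented hidden Markov models and beyond,'' arXiv:2606.13850, 2026.

\bibitem{NU}
G.~L.~Nemhauser and Z.~Ullmann, ``Discrete dynamic programming and capital allocation,'' \emph{Management Sci.}, vol.~15, no.~9, pp.~494--505, 1969.

\bibitem{RL}
E.~Roll\'on and J.~Larrosa, ``Bucket elimination for multiobjective optimization problems,'' \emph{J. Heuristics}, vol.~12, pp.~307--328, 2006.

\bibitem{KRS}
J.~M.~K\"onen, H.~R\"oglin, and T.~Stuck, ``Parameterized algorithms for computing Pareto sets,'' in \emph{Proc. ESA}, LIPIcs vol.~351, art.~105, 2025.

\end{thebibliography}

\end{document}
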